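# A Local Test for Mean-Square Stability of the Consensus-Based Distributed LMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The consensus-based distributed least-mean square (D-LMS) algorithm of Mateos, Schizas and Giannakis converges in the mean under a step-size rule that each sensor can check alone. We give a local test that guarantees stability in mean square on every network, including with noisy links. It applies to regressors that are i.i.d. in time, independent across sensors and have finite fourth moments. The parameter need only be jointly observable. Under an explicit inequality between step-size and consensus gain, the test reduces to stability of each sensor's stand-alone LMS filter. In this regime, with ideal links and white observation noise, the steady-state excess error of D-LMS, weighted by the noise variances, lies between those of centralized and stand-alone LMS. No small step-size approximation is made. Up to boundary cases, the inequality is sharp, and no local rule can improve on the test in this regime or for isotropic covariances. A companion rule gives almost sure exponential convergence for bounded stationary ergodic regressors in the absence of noise.**

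## I. INTRODUCTION

A sensor in an ad hoc network must choose its step-size without knowing the topology or the statistics of other sensors. For the D-LMS algorithm, Mateos, Schizas and Giannakis [6, Proposition 1] gave a rule that meets this constraint. It guarantees convergence in the mean for white regressors with positive definite covariances. It does not control the error variance, whose behavior was examined in [6] by simulation.

Later work established stochastic stability of D-LMS for correlated data [8] and mean-square stability of a variant for independent Gaussian data [7], in both cases for sufficiently small step-sizes. Towfic and Sayed [10] treated related primal-dual filters with singular covariances. They obtained mean-square stability for small step-sizes and found narrower stability ranges than without cooperation. Tu and Sayed [11] showed that a consensus network of stable filters can be unstable, and compared steady-state errors under a small step-size approximation. The explicit mean-square bound for exact diffusion in [13] depends on the network spectrum. Xie and Guo [12] handled dependent data for normalized consensus filters, which have no multipliers. The mean recursion of D-LMS is an instance of EXTRA [9], whose optimal deterministic step-size bound is given by Li and Yan [5]. None of these results gives a sharp local condition for mean-square stability of D-LMS.

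We obtain such a condition from an exact identity for second moments (Section III). The identity yields a local test for mean-square stability (Proposition 1). It also gives an explicit regime in which stable stand-alone filters always form a stable network. With ideal links and white noise, a weighted excess error then lies between the centralized and stand-alone values (Proposition 2). Proposition 3 shows that this regime cannot be enlarged and identifies cases in which the test is the best possible local rule. Proposition 4 treats bounded correlated regressors. Section V gives Gaussian examples, and Section VI concludes.

Two borrowed ideas enter the main argument. One is the quadratic-form criterion for a single LMS filter of Défossez and Bach [2]. The other is the principle that an antisymmetric drift cannot increase asymptotic variance, known for diffusion processes [4].

*Notation:* We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\rho(\cdot)$ for spectral radius. For symmetric $A$, $(A)_+$ replaces its negative eigenvalues by zero. A scalar added to a matrix stands for that multiple of the identity. The operators col and bdiag stack blocks vertically and diagonally.

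## II. PRELIMINARIES AND PROBLEM STATEMENT

A *network* consists of $J$ sensors with symmetric neighborhoods $\mathcal N_j\ni j$ and a set $\mathcal B$ of bridge sensors. Every $\mathcal B_j:=\mathcal N_j\cap\mathcal B$ is nonempty. As in [6], the constraints $s_j=\bar s_b$, for $b\in\mathcal B$ and $j\in\mathcal N_b$, are assumed to force all $s_j$ to agree.

Sensor $j$ observes $x_j(t)=h_j^T(t)s_0+\epsilon_j(t)$, with $s_0\in\mathbb R^p$. It has positive parameters $\mu_j,\varepsilon_j,c_j$. Put $w_j=\varepsilon_j^2c_j$ and $e_j(t+1)=x_j(t+1)-h_j^T(t+1)s_j(t)$. With link noises $n,\bar n$, the D-LMS recursions [6, (8)–(10)] are

$$v_j^b(t)=v_j^b(t-1)+\varepsilon_jc_j\,[s_j(t)-\bar s_b(t)-n_j^b(t)],\tag{1}$$

$$s_j(t+1)=s_j(t)+2\mu_jh_j(t+1)e_j(t+1)-\mu_j\sum_{b\in\mathcal B_j}\big\{\varepsilon_jv_j^b(t)+w_j[s_j(t)-\bar s_b(t)-n_j^b(t)]\big\},\tag{2}$$

$$\bar s_b(t+1)=\frac{\sum_{j\in\mathcal N_b}[\varepsilon_jv_j^b(t)+w_js_j(t+1)+\bar n_b^j(t+1)]}{\sum_{j\in\mathcal N_b}w_j}.\tag{3}$$

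Initial values are arbitrary and deterministic. We call $\delta_j:=\mu_jw_j|\mathcal B_j|$ the *consensus gain* of sensor $j$. The following assumptions will be invoked as needed.

- **(As1)** The tuple $(h_1(t),\dots,h_J(t))$ is i.i.d. in $t$ and has finite fourth moments. The matrices $K_j=E[h_jh_j^T]$ may be singular, but $\sum_jK_j\succ0$.
- **(As2)** The observation and link noises have zero mean and second moments at most $\sigma^2$. They are jointly independent of the regressors.
- **(As3)** Regressors at different sensors are independent.

Let $\lambda_j^{\max}$ be the largest eigenvalue of $K_j$. The rule of [6], proved there for $K_j\succ0$, reads

$$2\mu_j\lambda_j^{\max}+\delta_j<1.\tag{4}$$

There are two benchmarks. Local (L-) LMS is (2) without the sum. Centralized (C-) LMS is

$$s(t+1)=s(t)+2\mu_c\sum_jh_j(t+1)[x_j(t+1)-h_j^T(t+1)s(t)],\qquad \mu_c^{-1}=\sum_j\mu_j^{-1}.$$

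A linear recursion with i.i.d. coefficient matrices $A(t)$ is *mean-square stable* if its second-moment map $\Sigma\mapsto E[A\Sigma A^T]$ has spectral radius below one. Equivalently, all its solutions tend to zero in mean square. We use the cone version of the Perron–Frobenius theorem [1, Ch. 1]:

**(PF)** If a linear map on symmetric matrices preserves positive semidefiniteness, then its spectral radius is an eigenvalue with a nonzero eigenvector $\Sigma\succeq0$.

When $A(t)$ is symmetric, the second-moment map is self-adjoint, so by (PF) its spectral radius is its largest Rayleigh quotient.

We call the L-LMS filter of sensor $j$ *stable* if it is mean-square stable on the range of $K_j$, the only subspace it updates. Let $\mathcal Y_j$ be the set of nonzero symmetric matrices with range in that subspace. The Rayleigh quotient gives the criterion of [2]: L-LMS is stable if and only if

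$$\mu_jE[(h_j^TYh_j)^2]<\operatorname{tr}(Y^2K_j)\qquad\text{for all }Y\in\mathcal Y_j.\tag{5}$$

Our aim is a counterpart of (5) for D-LMS that uses only the data of sensor $j$.

## III. THE D-LMS ERROR DYNAMICS

### A. Error Recursion

Define

$$z=\operatorname{col}\big((s_j-s_0)/\sqrt{\mu_j}\big),\qquad \eta(t)=\operatorname{col}\big(2\sqrt{\mu_j}\,h_j(t)\epsilon_j(t)\big),$$

$$G(t)=\operatorname{bdiag}\big(2\mu_jh_j(t)h_j^T(t)\big),\qquad \Delta=\operatorname{bdiag}(\delta_jI_p),\qquad U=\operatorname{col}\big(\sqrt{\mu_c/\mu_j}\,I_p\big).$$

The columns of $U$ are orthonormal and span the consensus subspace.

**Lemma 1:** *There is a matrix $C$ of full row rank with $\ker C=\operatorname{range}U$ and $\Lambda:=C^TC\preceq\Delta$, and a linear function $u(t)$ of the multipliers at time $t-1$, such that for $t\ge2$*

$$\begin{aligned}z(t+1)&=z(t)-G(t+1)z(t)-2\Lambda z(t)-C^Tu(t)+\eta(t+1)+\omega_1(t),\\u(t+1)&=u(t)+Cz(t)+\omega_2(t).\end{aligned}\tag{6}$$

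*Here $\omega_1(t),\omega_2(t)$ are fixed linear functions of the link noises at times $t$ and $t-1$. With ideal links, every value of $(z(0),u(0))$ arises from an initialization for which (6) holds from $t=0$.*

*Proof:* Consider vectors whose blocks are indexed by the pairs $(j,b)$ with $b\in\mathcal B_j$. Set $\alpha_{jb}=v_j^b/\sqrt{c_j}$ and $(Fz)_{jb}=\sqrt{w_j\mu_j}\,z_j$, so that $F^TF=\Delta$. Let $\Pi$ be the orthogonal projector onto vectors of the form $(\sqrt{w_j}\,\beta_b)_{jb}$, and let $\Pi^\perp=I-\Pi$.

Apart from link noise, (3) says that the vector with blocks $\sqrt{w_j}(\bar s_b(t)-s_0)$ equals $\Pi[\alpha(t-1)+Fz(t)]$. Hence, for $t\ge1$, (1) and (2) become

$$\alpha(t)=\Pi^\perp[\alpha(t-1)+Fz(t)]-\nu(t),$$

$$z(t+1)=z(t)-G(t+1)z(t)+\eta(t+1)-F^T[2\alpha(t)-\alpha(t-1)],$$

where $\nu(t)$ is linear in the link noises at time $t$. The first equation gives $\Pi\alpha(t)=-\Pi\nu(t)$. For $t\ge2$, therefore,

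$$2\alpha(t)-\alpha(t-1)=\Pi^\perp\alpha(t-1)+2\Pi^\perp Fz(t)-2\nu(t)+\Pi\nu(t-1).$$

Let the columns of $O$ be an orthonormal basis of $\operatorname{range}(\Pi^\perp F)$. With $C=O^TF$ and $u(t)=O^T\alpha(t-1)$, we obtain (6) and $\Lambda=F^T\Pi^\perp F\preceq\Delta$. Moreover, $Cz=0$ exactly when the consensus constraints can be satisfied. For the last claim, take $\alpha(-1)=Ou(0)$ and define $\bar s_b(0)$ by (3). □

Under (As1), put $G=E[G(t)]$, $\tilde G(t)=G(t)-G$, and

$$M=2-G-\tfrac32\Lambda,\qquad S=G+\Lambda.$$

Since $U^TGU=2\mu_c\sum_jK_j\succ0$, we have $S\succ0$. In terms of $y=u+\frac12Cz$ and $\theta=\operatorname{col}(z,y)$, recursion (6) reads

$$\theta(t+1)=\Phi\theta(t)-\Gamma\tilde G(t+1)z(t)+\zeta(t+1),\tag{7}$$

$$\Phi=\begin{bmatrix}M-I&-C^T\\ \frac12CM&I-\frac12CC^T\end{bmatrix},\qquad\Gamma=\begin{bmatrix}I\\ \frac12C\end{bmatrix}.$$

The term $\zeta(t+1)$ is $\Gamma\eta(t+1)$ plus the link-noise contribution. For a symmetric matrix $\Sigma$ with first block row $[X\ \ Z]$, the second-moment map of (7) is

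$$\mathcal T(\Sigma)=\Phi\Sigma\Phi^T+\Gamma\mathcal V(X)\Gamma^T,\qquad\mathcal V(X):=E[\tilde G(t)X\tilde G(t)].$$

### B. A Second-Moment Identity

The map $\mathcal T$ is not self-adjoint, so the argument behind (5) does not apply directly. However, the multipliers enter antisymmetrically after multiplication by a suitable matrix. Define

$$N=\begin{bmatrix}M&0\\0&2I\end{bmatrix},\quad D=\begin{bmatrix}S&C^T\\-C&0\end{bmatrix},\quad L=\begin{bmatrix}I&\frac12C^T\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-\frac12C&I\end{bmatrix}.$$

Block multiplication gives

$$2L=N+D,\qquad L(I+\Phi)=N,\qquad L\Gamma=\operatorname{col}(I,0).\tag{8}$$

Let $\mathcal R(\Sigma)=L[\Sigma-\mathcal T(\Sigma)]L^T$. On symmetric $Jp\times Jp$ matrices, define the symmetric bilinear form

$$q(X,X')=\operatorname{tr}(XMX'S)-\langle X,\mathcal V(X')\rangle.$$

**Lemma 2:** *For every symmetric $\Sigma$ with first block row $[X\ \ Z]$,*

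$$\mathcal R(\Sigma)=\tfrac12(N\Sigma D^T+D\Sigma N)-\operatorname{bdiag}(\mathcal V(X),0),\tag{9}$$

$$\langle\Sigma,\mathcal R(\Sigma)\rangle=q(X,X)+2\operatorname{tr}(Z^TSZ).\tag{10}$$

*If $X'$ is symmetric and $CX'=0$, then*

$$\langle\operatorname{bdiag}(X',0),\mathcal R(\Sigma)\rangle=q(X,X').\tag{11}$$

*Proof:* By (8), $2L=N+D$ and $2L\Phi=N-D$, which gives (9).

The matrix $\Sigma N\Sigma$ is symmetric, so only the symmetric part $\operatorname{bdiag}(S,0)$ of $D$ contributes to $\operatorname{tr}(\Sigma N\Sigma D^T)$. The leading block of $\Sigma N\Sigma$ is $XMX+2ZZ^T$. This proves (10).

The leading block of $N\Sigma D^T$ is $MXS+MZC$. Since $\operatorname{tr}(X'MZC)=0$, (11) follows. □

**Lemma 3:** *If $q$ is positive definite, then $\rho(\mathcal T)<1$.*

*Proof:* By (PF), $\mathcal T(\Sigma)=\rho\Sigma$ for $\rho=\rho(\mathcal T)$ and some nonzero $\Sigma\succeq0$. Then (10) gives

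$$(1-\rho)\operatorname{tr}(\Sigma L\Sigma L^T)=q(X,X)+2\operatorname{tr}(Z^TSZ).$$

The trace on the left is nonnegative. If $\rho\ge1$, it follows that $X=0$ and $Z=0$. The leading block of $\mathcal T(\Sigma)=\rho\Sigma$ then reads $C^T\Sigma_{22}C=0$. Since $C$ has full row rank, $\Sigma=0$, a contradiction. □

## IV. MEAN-SQUARE ANALYSIS

### A. The Local Test

Define the $p\times p$ matrix

$$P_j=\big(5\mu_jK_j+\tfrac32\delta_j-2\big)_+ .$$

The test at sensor $j$ consists of two conditions:

$$\mu_j\lambda_j^{\max}+\tfrac34\delta_j<1,\tag{T1}$$

$$\mu_j^2E[(h_j^TYh_j)^2]<\operatorname{tr}\big[Y^2\big(\mu_jK_j-\tfrac14\delta_jP_j\big)\big]\qquad\text{for all }Y\in\mathcal Y_j.\tag{T2}$$

Condition (T2) is a symmetric eigenvalue problem of size at most $p(p+1)/2$. It coincides with (5) when $P_j=0$.

The next lemma removes the topology from $q$. Choose an orthonormal eigenbasis of each $K_j$. In the resulting coordinates, $G$, $\Delta$ and $P:=\operatorname{bdiag}(P_j)$ are diagonal. Denote their diagonal entries by $g_k$, $d_k$ and $\pi_k$.

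**Lemma 4:** *If (T1) holds at every sensor, then $M\succ0$, and for every symmetric $X$,*

$$\operatorname{tr}(XMXS)\ge\sum_{k,l}\phi_{kl}X_{kl}^2,\qquad\text{where }\phi_{kl}:=(2-g_k)g_l-d_k\pi_l\ge0.\tag{12}$$

*Proof:* Condition (T1) says that $g_k+\frac32d_k<2$ for all $k$. Since $\Lambda\preceq\Delta$, this gives $M\succ0$. Expanding $M$ and $S$,

$$\operatorname{tr}(XMXS)=\operatorname{tr}[X(2-G)XG]+\operatorname{tr}\big[X\Lambda X\big(2-\tfrac52G-\tfrac32\Lambda\big)\big].$$

We have $X\Lambda X\succeq0$ and $2-\frac52G-\frac32\Lambda\succeq2-\frac52G-\frac32\Delta\succeq-P$. The last trace is therefore at least

$$-\operatorname{tr}(\Lambda XPX)\ge-\operatorname{tr}(\Delta XPX).$$

This is the inequality in (12).

Finally, (T1) gives $\pi_l=(\frac52g_l+\frac32d_l-2)_+\le\frac32g_l$ and $\frac32d_k<2-g_k$. Hence $\phi_{kl}\ge0$. □

**Proposition 1:** *On any network, the following statements hold.*

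*(i) Under (As1)–(As2), if every sensor satisfies (T1), then $E[s_j(t)]\to s_0$ exponentially for all $j$. Second moments of the regressors suffice for this part.*

*(ii) Under (As1)–(As3), if every sensor satisfies (T1) and (T2), then $\rho(\mathcal T)<1$. Moreover, there are $\kappa<\infty$ and $\tau<1$, independent of $t$ and $\sigma$, such that*

$$E\|s_j(t)-s_0\|^2\le\kappa\,(\tau^t+\sigma^2)\qquad\text{for all }j,t.\tag{13}$$

*Proof:* (i) Since $M,S\succ0$, we have $\operatorname{tr}(XMXS)>0$ for $X\ne0$. Lemmas 2 and 3, with $\mathcal V$ replaced by zero, give $\rho(\Phi)<1$. By (7), $E[\theta(t+1)]=\Phi E[\theta(t)]$ for $t\ge2$.

(ii) Let $X\ne0$ be symmetric. Let $Y_j$ be the compression of its $j$-th diagonal block to the range of $K_j$. Almost surely $h_j$ lies in that range, so (As3) gives

$$\langle X,\mathcal V(X)\rangle=4\sum_j\mu_j^2\big\{E[(h_j^TY_jh_j)^2]-\operatorname{tr}(Y_jK_jY_jK_j)\big\}.$$

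If all $Y_j$ vanish, then $q(X,X)=\operatorname{tr}(XMXS)>0$. Otherwise, keep in (12) only the entries belonging to the $Y_j$, which is allowed because $\phi_{kl}\ge0$. The terms $\operatorname{tr}(Y_jK_jY_jK_j)$ cancel, leaving

$$q(X,X)\ge4\sum_j\Big\{\operatorname{tr}\big[Y_j^2\big(\mu_jK_j-\tfrac14\delta_jP_j\big)\big]-\mu_j^2E[(h_j^TY_jh_j)^2]\Big\}>0.$$

Lemma 3 yields $\rho(\mathcal T)<1$.

Let $\Psi(t,k)$ be the random transition matrix of (7) from time $k$ to time $t$. Then

$$\theta(t)=\Psi(t,2)\theta(2)+\sum_{k=3}^t\Psi(t,k)\zeta(k).\tag{14}$$

In each term the matrix is independent of the vector it multiplies. Also, $E\|\Psi(t,k)\|_F^2=\operatorname{tr}\mathcal T^{t-k}(I)$ decays exponentially in $t-k$. We have $E\|\zeta(k)\|^2=O(\sigma^2)$ and $E\|\theta(2)\|^2=O(1+\sigma^2)$. Minkowski's inequality now gives (13). □

**Remark 1:** Part (i) contains [6, Proposition 1], since (4) implies (T1). We do not regard it as new, because (T1) is the sensor-wise form of the EXTRA bound in [5]. The contribution is part (ii).

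### B. Comparison with L-LMS and C-LMS

The correction $P_j$ vanishes when

$$5\mu_j\lambda_j^{\max}+\tfrac32\delta_j<2.\tag{15}$$

This inequality also implies (T1). In this regime spatial independence is unnecessary, and steady-state errors can be compared. For each algorithm, define the excess mean-square error

$$\mathrm{EMSE}_j=\lim_{t\to\infty}E\big[(h_j^T(t+1)(s_j(t)-s_0))^2\big],$$

with $s_j=s$ for C-LMS.

**Proposition 2:** *Assume (As1)–(As2). Suppose that every sensor satisfies (15) and has a stable L-LMS filter. Then, on any network, $\rho(\mathcal T)<1$ and (13) holds. C-LMS is also mean-square stable.*

*Suppose in addition that the links are ideal and that the $\epsilon_j(t)$ are uncorrelated across $j$ and $t$, with variances $\sigma_j^2$. Then*

$$\sum_j\sigma_j^2\,\mathrm{EMSE}_j^{\text{C-LMS}}\ \le\ \sum_j\sigma_j^2\,\mathrm{EMSE}_j^{\text{D-LMS}}\ \le\ \sum_j\sigma_j^2\,\mathrm{EMSE}_j^{\text{L-LMS}}.\tag{16}$$

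*Proof:* Let $\mathcal T_0(X)=E[(I-G(t))X(I-G(t))]$ be the second-moment map without cooperation. Define

$$q_0(X,X')=\langle X,X'-\mathcal T_0(X')\rangle=\operatorname{tr}[X(2-G)X'G]-\langle X,\mathcal V(X')\rangle.$$

Let $\hat X$ be the compression of $X$ to the range of $G$. Then $\langle X,\mathcal V(X)\rangle=\langle\hat X,\mathcal V(\hat X)\rangle$. Lemma 4 with $P=0$, and the nonnegativity of $(2-g_k)g_l$, give

$$q(X,X)\ge q_0(X,X)\ge q_0(\hat X,\hat X).\tag{17}$$

On the range of $G$, the non-cooperative recursion is mean-square stable because each of its blocks is. Since $\mathcal T_0$ is self-adjoint, $q_0(\hat X,\hat X)>0$ whenever $\hat X\ne0$. If $\hat X=0\ne X$, then $q(X,X)=\operatorname{tr}(XMXS)>0$. Thus $q$ is positive definite and $q_0$ is positive semidefinite. Lemma 3 and (14) give the claims on D-LMS.

The scaled C-LMS error $(s-s_0)/\sqrt{\mu_c}$ has coefficient matrix $I-U^TG(t)U$ and input $U^T\eta(t)$. Let $\mathcal T_c$ be its second-moment map. Since $CU=0$,

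$$q(UYU^T,UY'U^T)=\langle Y,Y'-\mathcal T_c(Y')\rangle.\tag{18}$$

As $q$ is positive definite and $\mathcal T_c$ is self-adjoint, C-LMS is stable.

For (16), put $Q=E[\eta\eta^T]=\operatorname{bdiag}(4\mu_j\sigma_j^2K_j)$. Under the stated noise conditions, the second moments of all three algorithms converge. Their limits satisfy the following relations.

- For D-LMS, $\Sigma=\mathcal T(\Sigma)+\Gamma Q\Gamma^T$, so $\mathcal R(\Sigma)=\operatorname{bdiag}(Q,0)$. By (10), its leading block satisfies $q(X,X)\le\langle Q,X\rangle$.
- For L-LMS restricted to the range of $G$, $X_0=\mathcal T_0(X_0)+Q$. Hence $q_0(\cdot,X_0)=\langle\cdot,Q\rangle$.
- For C-LMS, $Y_c=\mathcal T_c(Y_c)+U^TQU$. Set $X_c=UY_cU^T$. Then (18) and (11) give $q(X_c,X_c)=q(X,X_c)=\langle Q,X_c\rangle$.

Combining these relations with (17),

$$0\le q_0(X-X_0,X-X_0)\le\langle Q,X_0\rangle-\langle Q,X\rangle,$$

$$0\le q(X-X_c,X-X_c)\le\langle Q,X\rangle-\langle Q,X_c\rangle.$$

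The quantities $\langle Q,X_c\rangle$, $\langle Q,X\rangle$ and $\langle Q,X_0\rangle$ are four times the three sums in (16). □

**Remark 2:** For equal noise variances, (16) orders the ordinary network EMSEs. The simulations of [6] showed such an ordering. Here it is proved without a small step-size approximation, for sensors that may have different step-sizes and regressor laws.

### C. Sharpness

A local rule must guarantee stability on every network in which the other sensors also obey it. We say that a condition *fails strictly* if its reversed strict inequality holds, for some $Y$ in the case of (T2).

**Proposition 3:** *Fix $\mu_1$, $w_1$, $n=|\mathcal B_1|$ and a regressor law with finite fourth moments for sensor 1. Suppose that one of the following holds:*

*(a) (T1) fails strictly;*

*(b) (T2) fails strictly and $P_1=0$;*

*(c) (T2) fails strictly and all nonzero eigenvalues of $K_1$ are equal.*

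*Then there is a star network centered at sensor 1, satisfying (As1) and (As3), whose other sensors satisfy (15) and (T2), and for which $\rho(\mathcal T)>1$. On this network, noise-free D-LMS has unbounded mean-square error for some initialization.*

*Furthermore, if $0<\mu_1\lambda_1^{\max}<1$ and (15) fails strictly, there is a scalar regressor law with this $\lambda_1^{\max}$ for which L-LMS is stable and the same conclusion holds.*

*Proof:* Let the $n$ leaves be the bridges. Give them weight $w$, step-size $\mu'$, and regressors with independent equiprobable $\pm1$ entries. They satisfy (15) and (T2) once $\mu'$ and $\mu'w$ are small. In Lemma 1 we may take

$$(Cz)_b=\sqrt{\frac{w_1w}{w_1+w}}\,\big(\sqrt{\mu_1}\,z_1-\sqrt{\mu'}\,z_b\big).$$

Let $\mu'\to0$ and $\mu'w\to0$, with either $w\to0$ or $w\to\infty$. In both limits, the states with all $z_b=0$ and all $y_b$ equal form an invariant subspace of the noise-free recursion (7). On this subspace, after rescaling $y$, (7) describes sensor 1 alone. The first limit has $C=0$, and we call it *isolated*. The second has $C=\sqrt{\delta_1}I_p$, and we call it *clamped*. Spectral radius is continuous, so it suffices to show that one of these systems has $\rho(\mathcal T)>1$.

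In case (b), the isolated system contains L-LMS. The strict failure of (5) gives a Rayleigh quotient above one.

For the other cases, use the clamped system and put $g=2\mu_1\lambda_1^{\max}$ and $m=2-g-\frac32\delta_1$. In case (a), $m<0$. Along a top eigenvector of $K_1$, $\Phi$ reduces to a $2\times2$ matrix, and (8) gives $\det(I+\Phi)=2m<0$. Thus $\Phi$ has an eigenvalue below $-1$, and $\rho(\mathcal T)\ge\rho(\Phi)^2>1$.

In case (c), we may assume $m\ge0$ and $P_1\ne0$. Restrict to the range of $K_1$. There $\Phi=\Phi_2\otimes I$ and $\Gamma=\Gamma_2\otimes I$, with $\Phi_2$ of size $2\times2$. Since

$$m(g+\delta_1)=g(2-g)-\delta_1\big(\tfrac52g+\tfrac32\delta_1-2\big),\tag{19}$$

strict failure of (T2) means that $\mathcal V$ has a Rayleigh quotient above $m(g+\delta_1)$. By (PF), $\mathcal V(Y)=\chi Y$ for some nonzero $Y\succeq0$, with $\beta:=\chi-m(g+\delta_1)>0$.

For $\Sigma=\operatorname{diag}(1,m/2)\otimes Y$, identity (9) gives $\mathcal T(\Sigma)-\Sigma=\beta\,\Gamma_2\Gamma_2^T\otimes Y$. Consequently,

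$$\mathcal T^2(\Sigma)-\Sigma\succeq\beta\,(\Gamma_2\Gamma_2^T+\Phi_2\Gamma_2\Gamma_2^T\Phi_2^T)\otimes Y.$$

By (8), $L\Gamma_2=(1,0)^T$ and $L(I+\Phi_2)\Gamma_2=(m,\sqrt{\delta_1})^T$. Hence $\Gamma_2$ and $\Phi_2\Gamma_2$ are linearly independent. The right-hand side therefore dominates a positive multiple of $\Sigma$, and $\rho(\mathcal T)>1$.

When $\rho(\mathcal T)>1$, $E\|\theta(t)\|^2$ is unbounded for some initialization. The same is true of $E\|z(t)\|^2$, because the first row of (7) expresses $C^Ty(t)$ through $z(t)$ and $z(t+1)$, and $C^T$ is injective.

For the last claim, $0<g<2$, and (19) gives $m(g+\delta_1)<g(2-g)$. Choose a scalar law for which $2\mu_1h_1^2$ has mean $g$ and variance $\chi$, where

$$\max\{0,\,m(g+\delta_1)\}<\chi<g(2-g).$$

A symmetric three-point law achieves any such $\chi$. Then L-LMS is stable, since $(1-g)^2+\chi<1$, and case (c) applies. □

### D. Correlated Regressors

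For bounded regressors, independence can be dropped at the price of a stricter rule. The proof combines the energy function of [5, Lemma 4.3] with a standard excitation argument over windows (cf. [12]). It gives an explicit local step-size range for guarantees of the type obtained in [8].

**Proposition 4:** *Let the regressors be jointly stationary and ergodic, with $\|h_j(t)\|^2\le r_j$ almost surely and $\sum_jK_j\succ0$. Suppose that*

$$\mu_jr_j+\tfrac34\delta_j<1\qquad\text{for all }j.\tag{20}$$

*Without noise, $s_j(t)\to s_0$ exponentially, almost surely. If the noises have bounded first absolute moments, the errors are bounded in probability. The convergence claim can fail if (20) fails strictly at one sensor.*

*Proof:* Consider (6) without noise, and mark values at time $t+1$ by a superscript $+$. Put $\hat u=u+Cz$, $f=z^+-z$ and $H=I-\frac34\Lambda\succ0$. Then

$$C^T\hat u=-f-G(t+1)z-\Lambda z,\qquad\hat u^+=\hat u+Cz^+.$$

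The form $V=\|z\|^2-\frac12\|Cz\|^2+\|\hat u\|^2$ is positive definite. Expanding squares gives

$$V-V^+=f^THf+\tfrac14\|C(z+z^+)\|^2+2(z+f)^TG(t+1)z.$$

By (20), $G(t+1)\preceq2\beta^2H$ for some constant $\beta<1$. Thus $2|f^TG(t+1)z|\le\beta[f^THf+2z^TG(t+1)z]$, and

$$V-V^+\ge(1-\beta)\big[f^THf+2z^TG(t+1)z\big]+\tfrac14\|C(z+z^+)\|^2.\tag{21}$$

Let $\gamma(t)$ be the smallest eigenvalue of $\sum_{k=t+1}^{t+T}\sum_jh_j(k)h_j^T(k)$. By ergodicity, we can fix $T$ so that $E[\gamma(t)]>0$. Put $\mathcal D=V(t)-V(t+T)$. All implied constants below are deterministic and independent of $t$.

By (21), the quantities $\|f(k)\|^2$, $z^T(k)G(k+1)z(k)$ and $\|C(z(k)+z(k+1))\|^2$ are $O(\mathcal D)$ for $t\le k<t+T$. Hence so are $\|Cz(t)\|^2$, $\|C^T\hat u(t)\|^2$ and $\|\hat u(t)\|^2$. With $a=U^Tz(t)$, it follows that $\|z(k)-Ua\|^2=O(\mathcal D)$ throughout the window. Therefore

$$2\mu_c\gamma(t)\|a\|^2\le\sum_{k=t}^{t+T-1}(Ua)^TG(k+1)Ua=O(\mathcal D).$$

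Since $\gamma$ is bounded, $\gamma(t)V(t)=O(\mathcal D)$. Thus $V(t+T)\le e^{-\kappa\gamma(t)}V(t)$ for some $\kappa>0$.

The function $V$ is nonincreasing. Taking the geometric mean of the bounds from the $T$ window offsets gives

$$\|\Psi(t,k)\|\le\kappa'\exp\Big(-\frac{\kappa}{2T}\sum_{i=k}^{t-T}\gamma(i)\Big).$$

Birkhoff's ergodic theorem now gives the first claim.

Apply the same theorem backward in time to the two-sided stationary extension. For some $\tau<1$, this gives $\|\Psi(t,k)\|\le\Xi(t)\tau^{t-k}$ for all $k\le t$, where $\Xi(t)$ is almost surely finite and its law does not depend on $t$. By (14), $\|\theta(t)\|$ is at most $\Xi(t)$ times a random variable with uniformly bounded mean. This proves the second claim.

Finally, apply Proposition 3(a) with $p=1$ and $h_1(t)=\pm\sqrt{r_1}$. There $G(t)$ is deterministic, so the errors diverge surely. □

## V. EXAMPLES

Let $h_j$ be zero-mean Gaussian, and let $a_k$ be the nonzero eigenvalues of $\mu_jK_j$. Put

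$$\psi_k=a_k-2a_k^2-\tfrac14\delta_j\big(5a_k+\tfrac32\delta_j-2\big)_+ .$$

We have $E[(h_j^TYh_j)^2]=(\operatorname{tr}YK_j)^2+2\operatorname{tr}(YK_jYK_j)$. The right-hand side of (T2) minus its left-hand side is therefore

$$\sum_{k,l}\Big[\frac{\psi_k+\psi_l}2+(a_k-a_l)^2\Big]Y_{kl}^2-\Big(\sum_ka_kY_{kk}\Big)^2.$$

By the Cauchy–Schwarz inequality, (T2) is equivalent to

$$\psi_k>0\ \text{ for all }k,\qquad\sum_k\frac{a_k^2}{\psi_k}<1.$$

When $P_j=0$, this is the classical LMS condition [3]: $a_k<\frac12$ for all $k$ and $\sum_ka_k/(1-2a_k)<1$. That condition forces $a_k<\frac13$, so (15) holds whenever $\delta_j\le\frac29$. Hence, for Gaussian regressors satisfying (As1), consensus gains up to $\frac29$ preserve the entire stand-alone stability range on every network.

The simulations of [6] use Gaussian regressors with $K_j=I_4$, a common step-size $\mu$, and $\delta_j=\frac12$. Proposition 2 gives mean-square stability on every network for all $\mu<\frac16$, which is exactly the L-LMS range. With ideal links it also gives (16). Rule (4) allows $\mu<\frac14$. By Proposition 3(b), a sensor using $\frac16<\mu<\frac14$ causes mean-square divergence in a suitable star network. Thus (4) alone does not guarantee mean-square stability.

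## VI. CONCLUDING REMARKS

For temporally and spatially independent regressors, each sensor can certify mean-square stability of D-LMS from its own moments, step-size and consensus gain. Under (15), it only has to check its stand-alone filter. With ideal links and white noise, the weighted excess error then lies between the centralized and stand-alone values.

Sharpness here refers to local rules, so a particular network may remain stable when the test fails. When $P_j\ne0$ and $K_j$ has unequal nonzero eigenvalues, we have proved only that (T2) is sufficient. The best local rule in that case remains open.
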